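# Approximating sparse binary arrays in the cut-norm: a square root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon showed that approximating an $n$ by $n$ binary matrix with $m\ge n$ ones to within $m/16$ in the cut-norm may require $\Omega(n^2/m)$ cut matrices, matching the bound of Frieze and Kannan. We consider arrays of fixed dimension $s\ge3$, with cylinder intersections in place of rectangles, and error $\epsilon m$ for fixed $0<\epsilon\le 1/32$. Put $w=\min\{m^{1/(s-1)},n^s/m\}$. The number of cut arrays needed in the worst case is $\Theta(\sqrt w)$ for $m\le n^{s-1}$, and $\sqrt w\,n^{o(1)}$ for larger $m$, where the Frieze–Kannan argument gives $O(w)$. For $s=3$ the factor $n^{o(1)}$ cannot be omitted: for every fixed integer $a$ there are arbitrarily large arrays of density $1/a$ that need $\Omega(a)$ cut arrays, although they have approximations of Bhattacharya–Mesner rank $O(\sqrt a)$.

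Keywords: cut-norm, cylinder intersections, weak regularity, low rank approximation.

AMS Subject Classification: 15A60, 15A69, 05C65

## 1 The main results

An *array* is a function $A:[n]^s\to\mathbb R$. An *$i$-line* is a set of $n$ points of $[n]^s$ that differ only in coordinate $i$, and an *$i$-cylinder* is a union of $i$-lines. A *cut set*, or cylinder intersection, is a set $F_1\cap\dots\cap F_s$ in which $F_i$ is an $i$-cylinder. A *cut array* is a real multiple of the indicator of a cut set, and the *cut-norm* $\|A\|_C$ is the largest absolute value of the sum of $A$ over a cut set. For $s=2$ the cut sets are the rectangles, and for $s=3$ they are the sets of triangles of tripartite graphs. These notions are basic in multiparty communication [2] and in weak hypergraph regularity, which was extended in [6] to sparse hypergraphs satisfying an upper regularity condition.

The *rank* of $A$ is the least $k$ for which $A$ is a sum of $k$ products $f_1\cdots f_s$, where $f_i$ is a real function that does not depend on coordinate $i$. This is the usual rank for $s=2$, and the Bhattacharya–Mesner rank [9] for $s=3$.

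Let $K_s(n,m,\epsilon)$ be the least $k$ such that every binary array with at most $m$ ones is within $\epsilon m$, in the cut-norm, of a sum of $k$ cut arrays. Define $R_s(n,m,\epsilon)$ in the same way, using arrays of rank at most $k$. The greedy argument of Frieze and Kannan [8] works in every dimension and gives
$$R_s(n,m,\epsilon)\le K_s(n,m,\epsilon)\le \frac{n^s}{\epsilon^2m}. \tag{1}$$
Alon [1] proved that for $s=2$, $m\ge n$ and fixed $\epsilon\le 1/16$, both inequalities are tight up to constant factors. His examples are the identity matrix and its blow-ups.

Does this theorem extend to higher dimensions? The examples do not, since for $s\ge3$ the diagonal is a single cut set. We show that the answer itself changes. Put
$$w=\min\{m^{1/(s-1)},\ n^s/m\}.$$
Alon's theorem gives $\Theta(w)$ for matrices. In every higher dimension the answer is essentially $\sqrt w$.

**Theorem 1.1** *Fix $s\ge 3$ and $0<\epsilon\le 1/32$. There are $c_1,c_2>0$, depending only on $s$ and $\epsilon$, such that the following hold for all integers $n\ge2$ and $1\le m\le n^s$.*

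*(i) $K_s(n,m,\epsilon)\ge c_1\sqrt w$ and $R_s(n,m,\epsilon)\ge c_1\sqrt{w/\log (2w)}$.*

*(ii) $K_s(n,m,\epsilon)\le c_2\min\{m,n^{s-1}\}^{1/(2s-2)}$. Thus $K_s(n,m,\epsilon)=\Theta(\sqrt w)$ for $m\le n^{s-1}$.*

*(iii) $K_s(n,m,\epsilon)\le \sqrt w\cdot 2^{c_2(\log n)^{2/3}}$.*

In particular, the maximum of $K_s$ over all $m$ is $\Theta(\sqrt n)$, whereas for matrices it is $\Theta(n)$. For $s=3$ and $m=n^\alpha$, both $K_3$ and $R_3$ are
$$n^{\min\{\alpha/4,\ (3-\alpha)/2\}+o(1)}.$$
Thus (1) can be improved quadratically at density $n^{-\beta}$, for any fixed $0<\beta\le1$, with no assumption on the structure of the array. At a fixed density the situation is different. The second inequality in (1) is tight again, but the rank needed for a given array can be far below the number of cut arrays it needs.

**Theorem 1.2** *For every $0<\epsilon\le1/32$ there is $c_3$ with the following property. For every integer $a\ge1$ and every sufficiently large multiple $n$ of $a$, there is a binary array $A$ on $[n]^3$ with $m=n^3/a$ ones such that*

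*(i) every sum of cut arrays $B$ with $\|A-B\|_C\le\epsilon m$ has more than $a/48$ terms;*

*(ii) some array $B$ of rank at most $c_3\sqrt a$ satisfies $\|A-B\|_C\le\epsilon m$.*

The closest earlier work besides [1] is that of Beame, David, Pitassi and Woelfel [3] (see also [10]). They showed by counting that the graph of a random function from $[n]^{s-1}$ to a set of size about $\sqrt n$ is hard for deterministic multiparty protocols. Our examples are blow-ups of such graphs. To handle approximation and arbitrary real coefficients, we combine counting with Khinchin's inequality and a trace bound, two tools used in [1].

The main new argument is the proof of Theorem 1.1(iii). It uses the idea of Behrend [4], as applied to cylinder intersections by Chandra, Furst and Lipton [5]. Theorem 1.2(i) uses the triangle removal lemma [11], so the contrast between the two theorems reflects the gap between that lemma and Behrend's construction.

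Logarithms are in base 2, implicit constants may depend on $s$ and $\epsilon$, and a binary array is identified with its set of ones.

## 2 Proofs

The definitions above apply to arrays on any product of $s$ finite sets. Write $\|A\|_1$ for the sum of the absolute values of the entries, so that $\|A\|_C\le\|A\|_1$. An intersection of cut sets is a cut set. Hence multiplying by the indicator of a cut set, or restricting to a product of subsets, does not increase the cut-norm, the rank, or the number of cut arrays in a decomposition.

We begin with the lower bounds, which use two known results.

- (Szarek [12]) If $v\in\mathbb R^a$ and the $\sigma_\gamma$ are independent uniform signs, then $\mathbb E|\sum_\gamma\sigma_\gamma v_\gamma|\ge\|v\|_2/\sqrt2$.
- (Warren [13]) A family of $h\ge v$ real polynomials of degree at most $d$ in $v$ variables has at most $(4\mathrm e dh/v)^v$ sign patterns with no zero entry.

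Put $r=s-1$. Given a coloring $\chi:[N]^r\to[a]$, let $A_\chi$ be the binary array on $([a]\times[t])\times[N]^r$ whose entry at $((\gamma,\xi),y)$ is 1 exactly when $\chi(y)=\gamma$. It has $tN^r$ ones. For an array $B$ on the same set, define $b(y)\in\mathbb R^a$ and $\operatorname{err}(B,\chi)$ by
$$b(y)_\gamma=\frac1t\sum_{\xi}B((\gamma,\xi),y),\qquad \operatorname{err}(B,\chi)=\frac1{N^r}\sum_y\|\mathbf u_{\chi(y)}-b(y)\|_2,$$
where $\mathbf u_1,\dots,\mathbf u_a$ is the standard basis. Say that $B$ *fits* $\chi$ if $\operatorname{err}(B,\chi)\le\sqrt2/4$.

**Lemma 2.1** $\operatorname{err}(B,\chi)\le 4\sqrt2\,\|A_\chi-B\|_C/(tN^r)$.

**Proof:** By Szarek's inequality there are signs $\sigma_\gamma$ and $\tau(y)$ such that
$$\sum_{\gamma,\xi,y}\sigma_\gamma\tau(y)\,(A_\chi-B)((\gamma,\xi),y)\ge\frac{tN^r}{\sqrt2}\operatorname{err}(B,\chi).$$
The values of $\sigma_\gamma$ and $\tau(y)$ split the domain into four cut sets, so the left side is at most $4\|A_\chi-B\|_C$. □

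**Lemma 2.2** *There is $c_0=c_0(s)\ge1$ with the following property. Let $k=\lfloor a/48\rfloor$ and $N\ge c_0a^2t$, and let $\chi$ be uniformly random. With probability at least $1-2^{-N^r/2}$, no sum of $k$ cut arrays fits $\chi$. If moreover $N\ge c_0a^2t\log(2N/t)$, the same holds for arrays of rank at most $k$.*

**Proof:** The zero array fits no coloring, so assume $k\ge1$. Write $B(x,y)=\sum_{j\le k}f_j(y)g_j(x,y)$, where $g_j$ is a product of $r$ factors, each omitting one coordinate of $y$. These factors are specified by $v=rkatN^{r-1}$ numbers, which we call the parameters.

Let $G_y$ be the $a$ by $k$ matrix with entries $t^{-1}\sum_\xi g_j((\gamma,\xi),y)$. Its column space contains $b(y)$. Let $P_y$ be the orthogonal projection on this space. If $B$ fits $\chi$, then at least half of the points $y$ satisfy $\|\mathbf u_{\chi(y)}-b(y)\|_2\le1/\sqrt2$, and hence
$$(P_y)_{\chi(y),\chi(y)}\ge1/2 .$$

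A *list system* assigns to each $y$ a set $L_y$ of at most $3k\le a/16$ colors. For a fixed system, the probability that $\chi(y)\in L_y$ for at least half of the points is at most $2^{N^r}16^{-N^r/2}=2^{-N^r}$. It therefore suffices to find $2^{N^r/2}$ systems such that, for each choice of the parameters, one of them satisfies $L_y\supset\{\gamma:(P_y)_{\gamma\gamma}\ge1/2\}$ for all $y$.

For sums of cut arrays, absorb the coefficients in the $f_j$, so that the parameters are 0 or 1. Since $P_y$ has trace at most $k$, each choice of parameters gives a system. There are $2^v\le2^{N^r/2}$ choices.

For real parameters, consider $Q_y=G_y(I+G_y^TG_y)^{-1}G_y^T$. It is positive semidefinite with trace at most $k$, so the sets $L_y=\{\gamma:(Q_y)_{\gamma\gamma}>1/3\}$ form a list system. This system is determined by the signs of the $aN^r\ge v$ expressions
$$\det(I+G_y^TG_y)\,\big(3(Q_y)_{\gamma\gamma}-1\big).$$
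These are polynomials of degree at most $2rk$ in the parameters, and they equal $-1$ at the origin.

If all parameters are multiplied by a number tending to infinity, then $Q_y$ tends to $P_y$. After such a scaling and a small perturbation, no polynomial vanishes and each $L_y$ contains the required colors. By Warren's theorem there are at most $(8\mathrm eN/t)^v$ resulting systems. This is at most $2^{N^r/2}$ if $c_0$ is large. □

**Proof of Theorem 1.1(i):** Take $N=\min\{n,\lfloor m^{1/r}\rfloor\}$ and $t=\lfloor m/N^r\rfloor$. Then $m/2\le tN^r\le m$ and $N/t=\Theta(w)$. Since $K_s\ge R_s\ge1$, we may assume that $w$ is large. Let $a$ be the largest integer allowed in the relevant case of Lemma 2.2, and fix a coloring $\chi$ supplied by that lemma.

As $at\le N\le n$, we can extend $A_\chi$ by zeros to $[n]^s$. An approximation with error at most $\epsilon m\le tN^r/16$ restricts, by Lemma 2.1, to an array that fits $\chi$. Its number of terms, or its rank, thus exceeds $a/48$. □

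We next give two lemmas for the upper bounds. The first allows us to pass to a random subarray before taking a union bound over the cut sets.

**Lemma 2.3** *Let $W_1,W_2,\dots$ be finitely many random arrays supported on a fixed set $E\subset[n]^s$, and conditionally independent given a $\sigma$-field $\mathcal F$. Let $Q=Q_1\times\dots\times Q_s$, where each element of $[n]$ is put in $Q_i$ with probability $q_i>0$, independently of all other choices. Put $q=q_1\cdots q_s$, let $\ell$ be the expected number of lines meeting $E\cap Q$, and let*
$$V=q^{-2}\sum_j\mathbb E\|W_j1_Q\|_1^2 .$$
*Then $\mathbb E\big\|\sum_j(W_j-\mathbb E[W_j\mid\mathcal F])\big\|_C\le4\sqrt{\ell V}$.*

**Proof:** For a fixed array $W$, summing over an optimal cut set shows that $q\|W\|_C\le\mathbb E\|W1_Q\|_C$.

Now condition on $Q$ and $\mathcal F$. If $h\ge1$ lines meet $E\cap Q$, then the cut sets have at most $2^h$ distinct intersections with $E\cap Q$. By symmetrization with independent signs $\sigma_j$, and the subgaussian bound for the maximum of $2^{h+1}$ signed sums, the conditional expectations satisfy
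$$\mathbb E\Big\|\sum_j(W_j-\mathbb EW_j)1_Q\Big\|_C\le2\,\mathbb E\Big\|\sum_j\sigma_jW_j1_Q\Big\|_C\le2\Big(2(h+1)\ln2\sum_j\mathbb E\|W_j1_Q\|_1^2\Big)^{1/2}.$$
As $2(h+1)\ln 2\le4h$, the result follows by averaging and the Cauchy–Schwarz inequality. □

In the next lemma points are written as $(x,y,z)$, with $x\in[n]^{s-2}$ and $y,z\in[n]$. We call the last two directions $y$ and $z$, and we call the sets $\{x\}\times[n]^2$ *planes*.

**Lemma 2.4** *Let $E\subset H\subset[n]^s$ and let $F$ be a 1-cylinder. There is a cut set $C$ with $C\cap H\subset E\cap F$ such that, for each $(x,y,z)\in(E\cap F)\setminus C$, there are $y'\ne y$ and $z'\ne z$ with*
$$(x,y,z')\in H\cap F,\qquad (x,y',z')\in E\cap F.$$

**Proof:** Let $G$ be the union of the $y$-lines that meet $E\cap F$. Let $G'$ be the union of the $z$-lines that avoid $(H\cap F\cap G)\setminus E$. Put $C=F\cap G\cap G'$. Then $C\cap H\subset E\cap F$.

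A point $(x,y,z)\in(E\cap F)\setminus C$ is not in $G'$, so some $(x,y,z')$ lies in $(H\cap F\cap G)\setminus E$. By the definition of $G$, some $(x,y',z')$ lies in $E\cap F$. Since $(x,y,z')\notin E$, we have $z'\ne z$ and $y'\ne y$. □

The three points in the lemma lie on distinct 1-lines. Coloring the 1-lines at random and applying the lemma to each color class gives the following.

**Corollary 2.5** *For $E\subset H$ and $k\ge1$ there are random cut sets $C_1,\dots,C_k$ such that the sets $C_i\cap H$ are disjoint subsets of $E$, and a point $(x,y,z)\in E$ is uncovered with probability at most*
$$k^{-2}\,\big|\{(y',z'):\ y'\ne y,\ z'\ne z,\ (x,y,z')\in H,\ (x,y',z')\in E\}\big|.$$

**Proof of Theorem 1.1(ii):** For $e\in A$, let $d(e)$ be the least number of ones on a line through $e$. Put $d_0=\max\{1,\epsilon m/(2sn^r)\}$. There are at most $\epsilon m/2$ points with $d(e)<d_0$, and we discard them.

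Fix $j\ge0$, put $D=2^jd_0$ and $\mu=m/D$, and consider the class of points with $D\le d(e)<2D$. We may assume it is nonempty, so $\mu\ge1$. It meets at most $\mu$ lines in each direction. Split it according to a direction in which $d(e)$ is attained, and project each part along its direction. Each projection is a set of at most $\mu$ points in $[n]^r$.

Any nonempty set of this size has a line containing at least one and at most $\mu^{1/r}$ of its points. Indeed, if every line meeting a nonempty set contains more than $h$ of its points, induction on $r$ shows that the set has more than $h^r$ points. Remove such lines one at a time, and group the points by the direction of the line that removed them. This splits the class into at most $s^2$ sets $E$. After a suitable permutation of the coordinates, each of them has at most $\Delta=2D\mu^{1/r}$ points in every plane.

Fix such a set $E$ and put
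$$\delta=\frac{\epsilon}{8s^2(j+1)^2},\qquad p=\min\Big\{1,\frac{16s}{\delta^2D}\Big\},\qquad k=\big\lceil\sqrt{p\Delta/\delta}\,\big\rceil .$$
Let $E^*$ contain each point of $E$ independently with probability $p$. If $p<1$, Lemma 2.3 with $Q=[n]^s$ gives
$$\mathbb E\|p^{-1}1_{E^*}-1_E\|_C\le4\sqrt{s\mu m/p}=\delta m,$$
and if $p=1$ the left side is zero.

Apply Corollary 2.5 to $E^*$ with $H=[n]^s$. The expected number of uncovered points is at most $mp^2\Delta/k^2\le p\delta m$. Thus some choice of $p^{-1}\sum_{i\le k}1_{C_i}$ is within $2\delta m$ of $1_E$.

Summed over all $j$ and $E$, these errors are less than $\epsilon m/2$. The total number of cut arrays is
$$O\Big(\sum_{j\ge0}(j+1)^3\Big(\frac m{2^jd_0}\Big)^{1/(2r)}\Big)=O\big(\min\{m,n^r\}^{1/(2r)}\big).\qquad\square$$

For part (iii) we need a version of the construction in [4], [5].

**Lemma 2.6** *Let $b=2^d$ and $\Gamma=\mathbb Z_b^d$. The set $\{(\alpha,\beta,\gamma)\in\Gamma^3:\alpha+\beta=\gamma\}$ is a disjoint union of $2^{O(d)}$ cut sets.*

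**Proof:** Represent the elements by vectors in $\{0,\dots,b-1\}^d$. The equation holds exactly when $\|\alpha+\beta-\gamma-\kappa\|_2^2=0$ for some $\kappa\in\{0,b\}^d$. For fixed $\kappa$ this expression has the form $p_1(\beta,\gamma)+p_2(\alpha,\gamma)+p_3(\alpha,\beta)$, where the $p_i$ take integer values of size $O(db^2)$. Prescribing $\kappa$ and three values with sum zero defines a cut set, and these sets partition the solutions. □

**Proof of Theorem 1.1(iii):** The plan is as follows. After splitting $A$ into nearly regular pieces, we thin each piece in several rounds, keeping in each round only the points that satisfy a random linear equation. Lemma 2.6 expresses these equations by few cut sets, and after the last round Lemma 2.4 selects most of the surviving ones by one more cut set. We then average about $\sqrt w$ independent outcomes. A single round uses too little randomness for a union bound over all cut sets, so we analyze each round on its own random subarray, using Lemma 2.3.

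By part (ii) we may assume that $w=n^s/m$. Classify the points $e\in A$ by powers of two $D_1,\dots,D_s$ such that the $i$-line through $e$ has at least $D_i$ and fewer than $2D_i$ ones. Within each class, permute the coordinates so that $D=D_s$ is the smallest of these, and write $D_y=D_{s-1}$, $D_z=D_s$. Subdivide the class by the power of two $P$ such that the plane through $e$ has at least $P$ and fewer than $2P$ ones.

There are at most $\Lambda=(2\log n+1)^{s+1}$ classes. Put $\delta=\epsilon/\Lambda$. It suffices to approximate each class $E$ to within $\delta m$, and we may assume $|E|>\delta m$. The set $E$ meets at most $m/D_i$ lines in direction $i$, and at most $m/P$ planes. Hence $\delta m<2Dn^{s-1}$ and $\delta m<2Dn\cdot m/P$, which together give $P/D^2\le4w/\delta^2$.

Let $d=\lceil(\log n)^{1/3}\rceil$, let $\Gamma$ be as in Lemma 2.6, and put $M=|\Gamma|=2^{d^2}$. Define the integer $L$ by $M^L\le D<M^{L+1}$, so that $0\le L\le d$. Put $U=M^L$ and $k=\lceil4M\sqrt w\,\delta^{-3/2}\rceil$. Then
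$$\frac P{U^2}\le\frac{M^2P}{D^2}\le\frac{\delta k^2}4. \tag{2}$$

*The construction.* Choose strings $\eta(y),\zeta(z)\in\Gamma^L$ for all $y,z\in[n]$, and elements $\varphi(x,\sigma)\in\Gamma$ for all $x\in[n]^{s-2}$ and all strings $\sigma$ over $\Gamma$ of length less than $L$. All choices are uniform and independent. For $0\le t\le L$, let $H_t$ consist of the points $(x,y,z)$ with
$$\zeta_i(z)=\eta_i(y)+\varphi(x,\eta_{<i}(y))\qquad\text{for all } 1\le i\le t. \tag{3}$$
For fixed $x$ and $\varphi$, these equations say that $\zeta_{\le t}(z)$ is the image of $\eta_{\le t}(y)$ under a certain permutation of $\Gamma^t$.

It follows that on $H_{t-1}$ the element $\varphi(x,\eta_{<t}(y))$ is a function of $(x,z)$ as well as of $(x,y)$. Any two of the three terms in the $t$-th equation are then determined by one of $(x,y)$, $(x,z)$, $(y,z)$. By Lemma 2.6 and induction, $H_L$ is a disjoint union of $2^{O(dL)}$ cut sets.

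Let $F$ contain each 1-line independently with probability $1/k$, and let $C$ be given by Lemma 2.4 for $E\cap H_L$, $H_L$ and $F$. Define
$$S_t=M^t1_{E\cap H_t}\quad(0\le t\le L),\qquad S_{L+1}=kU\,1_{E\cap H_L\cap F},\qquad S=kU\,1_{C\cap H_L}.$$
Thus $S_0=1_E$, and $S$ is a sum of $2^{O(d^2)}$ cut arrays.

For $y\ne y'$ and $z\ne z'$, the points $(x,y,z)$, $(x,y,z')$, $(x,y',z')$ all lie in $H_L\cap F$ with probability $(kU)^{-3}$. By Lemma 2.4 and (2),
$$\mathbb E\|S_{L+1}-S\|_1\le kU\cdot\frac{2Pm}{(kU)^3}\le\frac{\delta m}2. \tag{4}$$

Repeat the whole construction independently $T$ times, and denote averages over the repetitions by a bar. We claim that
$$\mathbb E\|\bar S_t-\bar S_{t-1}\|_C\le4m\sqrt{7sk/T}\qquad(1\le t\le L+1). \tag{5}$$

*The case $t\le L$.* Put $u=M^t$. Let $\mathcal F$ be generated by $\eta$, $\zeta$ and the values $\varphi(x,\sigma)$ with $|\sigma|<t-1$, in all repetitions. Split $S_t$ into pieces according to $x$ and $\sigma=\eta_{<t}(y)$. Given $\mathcal F$, each piece depends only on its own value $\varphi(x,\sigma)$, and $\mathbb E[S_t\mid\mathcal F]=S_{t-1}$.

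Apply Lemma 2.3 to the pieces from all repetitions, each divided by $T$, with
$$q_y=\frac u{kD_y},\qquad q_z=\frac u{kD_z},$$
and with all other $q_i$ equal to 1. Put $J=kD_yD_z/u$. Then $q_y/D_z=q_z/D_y=1/J$ and $q=u/(kJ)$.

The expected number of $z$-lines meeting $E\cap Q$ is at most $q_ym/D_z=m/J$, and the same bound holds for $y$-lines. In any other direction $i$ it is at most $qm/D_i\le m/J$, since $u\le D_i$. Thus $\ell\le sm/J$.

To bound $V$, consider ordered pairs of points $(x,y,z),(x,y',z')$ of $E$. The table gives the probability that both lie in the support of the same piece of $S_t$, and the probability that both lie in $Q$.

| type | number of pairs | same piece | both in $Q$ |
|---|---|---|---|
| $y=y',\ z=z'$ | $\le m$ | $1/u$ | $q$ |
| $y=y',\ z\ne z'$ | $\le2D_zm$ | $1/u^2$ | $q^2/q_y$ |
| $y\ne y',\ z=z'$ | $\le2D_ym$ | $1/u^2$ | $q^2/q_z$ |
| $y\ne y',\ z\ne z'$ | $\le2Pm$ | $M/u^3$ | $q^2$ |

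In the last row the additional factor $M/u$ is the probability that $\eta_{<t}(y)=\eta_{<t}(y')$. The nonzero entries of $S_t$ equal $u$, and $MP\le k^2D_yD_z$ by (2). Therefore
$$V\le\frac mT\Big(\frac uq+\frac{2D_z}{q_y}+\frac{2D_y}{q_z}+\frac{2MP}u\Big)\le\frac mT(kJ+4J+2kJ)\le\frac{7kJm}T,$$
and (5) follows.

*The case $t=L+1$.* Let $\mathcal F$ be generated by $\eta,\zeta,\varphi$ in all repetitions, and split $S_{L+1}$ into its restrictions to the 1-lines. These pieces are conditionally independent, and $\mathbb E[S_{L+1}\mid\mathcal F]=S_L$. Use Lemma 2.3 with $q_1=U/D_1$ and all other $q_i$ equal to 1. Then
$$\ell\le \frac m{D_1}+\sum_{i\ge2}\frac{q_1m}{D_i}\le \frac{sm}{D_1}.$$
A point lies in $H_L\cap F$ with probability $1/(kU)$. Two distinct points of a 1-line have different values of $x$, so both lie there with probability $1/(kU^2)$. Hence
$$V\le\frac mT\Big(\frac{kU}{q_1}+2kD_1\Big)=\frac{3kD_1m}T .$$
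This proves (5) in all cases.

Finally take $T=k\lceil448s(L+1)^2/\delta^2\rceil$. By (4) and (5), $\mathbb E\|\bar S-1_E\|_C\le\delta m$, so some outcome has error at most $\delta m$. The number of cut arrays used for all classes together is $\sqrt w\,M(\log n)^{O(1)}2^{O(d^2)}=\sqrt w\,2^{O(d^2)}$, as required. □

The proof of Theorem 1.2 uses two more known facts.

- (Triangle removal, see [11]) For every $\beta>0$ there is $\delta>0$ such that a tripartite graph with parts of size $n$ and fewer than $\delta n^3$ triangles can be made triangle-free by deleting at most $\beta n^2$ edges.
- (Expanders, see [7]) For every $\lambda>0$ there is $D$ such that, for all large $t$, some $D$ permutation matrices of order $t$ have an average whose norm on the vectors with sum zero is at most $\lambda$.

**Proof of Theorem 1.2:** Take $s=3$, $N=n$, $t=n/a$ and $A=A_\chi$ for a random $\chi:[n]^2\to[a]$. We show that each assertion holds with probability tending to 1.

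(i) Put $k=\lfloor a/48\rfloor$. Let $\delta$ be given by the removal lemma for $\beta=8^{-k}/(100a)$, and put $t_0=\lceil400a/\delta^2\rceil$. By Lemma 2.2, with probability tending to 1, no sum of $k$ cut arrays on $([a]\times[t_0])\times[n]^2$ fits $\chi$. Fix such a $\chi$, and suppose that a sum $B$ of $k$ cut arrays satisfies $\|A-B\|_C\le m/32$.

The $3k$ cylinders defining $B$ split the domain into at most $8^k$ atoms. Each atom is a cut set on which $B$ is constant. The sum of $B$ over an atom has absolute value at most $2n^3$, so $|B|\le2/\delta$ on every atom with at least $\delta n^3$ points.

By the removal lemma, the other atoms can be covered by at most $n^2/(100a)$ lines. The complement $C$ of the union of these lines is a cut set that misses at most $m/100$ points. Thus $B'=B1_C$ is a sum of $k$ cut arrays, $|B'|\le2/\delta$ everywhere, and
$$\|A-B'\|_C\le m/32+m/100<m/24 .$$
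Lemma 2.1 gives $\operatorname{err}(B',\chi)\le\sqrt2/6$.

Choose $\xi_1,\dots,\xi_{t_0}\in[t]$ uniformly and independently, and put $B''((\gamma,i),y,z)=B'((\gamma,\xi_i),y,z)$. This is again a sum of $k$ cut arrays. The associated vectors satisfy
$$\mathbb E\|b''(y,z)-b'(y,z)\|_2^2\le \frac{4a}{\delta^2t_0}\le\frac1{100}.$$
For some choice, therefore, $\operatorname{err}(B'',\chi)\le\sqrt2/6+1/10<\sqrt2/4$. This contradicts the choice of $\chi$.

(ii) Identify $[t]$ with $\mathbb Z_t$, and write $\bar y,\bar z$ for residues modulo $t$. Put $\theta=\epsilon/4$, and choose $0<\lambda<1$ with $(5\mathrm e\lambda/\theta^3)^\theta\le1/8$. Let $\pi_1,\dots,\pi_D$ be permutations of $\mathbb Z_t$ given by the expander fact. Define
$$H_{ij}=\{((\gamma,\xi),y,z):\ \pi_i^{-1}(\xi)+\pi_j(\bar y)=\bar z\},\qquad A^*=\frac t{D^2}\sum_{i,j}1_{A\cap H_{ij}} .$$
We first show that $\|A-A^*\|_C\le\epsilon m/2$ with probability tending to 1.

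Fix $\{0,1\}$-valued functions $g(x,z)$ and $h(x,y)$, where $x=(\gamma,\xi)$. For $u\in\mathbb Z_t$ put
$$\Delta_u(\gamma,y,z)=\frac1D\sum_i(gh)((\gamma,\pi_i(u)),y,z)-\frac1t\sum_\xi(gh)((\gamma,\xi),y,z).$$
Let $\Delta(\gamma,y,z)$ be the average over $j$ of $\Delta_{\bar z-\pi_j(\bar y)}(\gamma,y,z)$, so that $|\Delta|\le1$. The sum of $A^*-A$ over the cut set with indicator $f(y,z)gh$ is
$$t\sum_{y,z}f(y,z)\,\Delta(\chi(y,z),y,z). \tag{6}$$

Fix $\gamma$. For all $y,z$, the average of $\Delta_u^2$ over $u$ is at most $\lambda^2$. Now let $y,z,j$ be uniform and put $u=\bar z-\pi_j(\bar y)$, which is also uniform. By the expander property, conditioning on $u$ changes the mean of any product $\psi(y)\psi'(z)$ of $\{0,1\}$-valued functions by at most $\lambda$. For fixed $u$, the function $\Delta_u^2$ is a combination of such products whose coefficients have total absolute value at most 4. By convexity,
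$$\mathbb E_{y,z}\,\Delta(\gamma,y,z)^2\le\mathbb E_{y,z,j}\,\Delta_{\bar z-\pi_j(\bar y)}(\gamma,y,z)^2\le\lambda^2+4\lambda\le5\lambda .$$

For random $\chi$, the number of pairs $(y,z)$ with $|\Delta(\chi(y,z),y,z)|>\theta$ is thus a sum of independent indicators with mean at most $5\lambda n^2/\theta^2$. By Chernoff's bound it exceeds $\theta n^2$ with probability at most $(5\mathrm e\lambda/\theta^3)^{\theta n^2}\le2^{-3n^2}$. There are $2^{2n^2}$ pairs $g,h$. With probability at least $1-2^{-n^2}$, all the sums (6) therefore have absolute value at most $2\theta tn^2=\epsilon m/2$.

For each $(y,z)$ there is exactly one $x$ with $(x,y,z)\in A\cap H_{ij}$. For each $(x,z)$ there are $a$ values of $y$ with $(x,y,z)\in H_{ij}$. Apply Corollary 2.5 to $A\cap H_{ij}\subset H_{ij}$, with the coordinates in the order $(z,x,y)$ and with $k'=\lceil2\sqrt{a/\epsilon}\rceil$ colors. Each point is uncovered with probability at most $a/k'^2\le\epsilon/4$. Hence there are cut sets $C_{ijl}$ for which
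$$\frac t{D^2}\sum_{i,j}\sum_{l\le k'}1_{C_{ijl}}1_{H_{ij}} \tag{7}$$
is within $3\epsilon m/4$ of $A$.

Finally, representing residues by $0,\dots,t-1$,
$$1_{H_{ij}}=\lim_{\rho\to\infty}\ \sum_{\kappa\in\{0,t\}}\exp\big(-\rho\,(\pi_i^{-1}(\xi)+\pi_j(\bar y)-\bar z-\kappa)^2\big).$$
Each exponential has rank one, since every term of the expanded square involves at most two coordinates. Substituting in (7) with a large $\rho$ gives an array of rank at most $2D^2k'=O(\sqrt a)$ within $\epsilon m$ of $A$. □

## 3 Concluding remarks

- The approximations in parts (ii) and (iii) of Theorem 1.1 are positive combinations of cut sets contained in $A$, while the lower bounds allow arbitrary real coefficients and factors. Thus cancellation saves at most a factor $n^{o(1)}$ in the worst case.

- Frieze and Kannan [8] also treat arrays, using products $I_1\times\dots\times I_s$ both in the norm and in the decomposition. In that setting the order $n^s/m$ remains optimal for $m\ge n^{s-1}$ and small fixed $\epsilon$. To see this, add dummy coordinates to the matrices of [1] and sum any approximation over them. This reduction fails for cylinder intersections, since a binary matrix with a dummy coordinate is a single cylinder.

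- The bounds on $R_s$ differ by a factor of order $\sqrt{\log w}$ when $m\le n^{s-1}$, and by a factor $n^{o(1)}$ for larger $m$. In view of Theorem 1.2(ii), it is natural to ask whether $R_s(n,m,\epsilon)=O(\sqrt w)$ for all $n$ and $m$. We have not determined the optimal dependence on $\epsilon$.

## References

[1] N. Alon, Approximating sparse binary matrices in the cut-norm, Linear Algebra Appl. 486 (2015), 409–418.

[2] L. Babai, N. Nisan and M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, JCSS 45 (1992), 204–232.

[3] P. Beame, M. David, T. Pitassi and P. Woelfel, Separating deterministic from randomized multiparty communication complexity, Theory of Computing 6 (2010), 201–225.

[4] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. USA 32 (1946), 331–332.

[5] A. K. Chandra, M. L. Furst and R. J. Lipton, Multi-party protocols, Proc. STOC 1983, 94–99.

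[6] D. Conlon, J. Fox and Y. Zhao, A relative Szemerédi theorem, Geometric and Functional Analysis 25 (2015), 733–762.

[7] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008), no. 910.

[8] A. M. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999), 175–220.

[9] E. K. Gnang and Y. Filmus, On the Bhattacharya–Mesner rank of third order hypermatrices, arXiv:1706.06090.

[10] N. Linial, T. Pitassi and A. Shraibman, On the communication complexity of high-dimensional permutations, arXiv:1706.02207.

[11] I. Z. Ruzsa and E. Szemerédi, Triple systems with no six points carrying three triangles, Colloq. Math. Soc. János Bolyai 18 (1978), 939–945.

[12] S. J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976), 197–208.

[13] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968), 167–178.
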